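# The Price of Stability in Bayesian Optimisation: Stable Maxima Lie on Mesas

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Bayesian optimisation seeks the highest point at which input perturbations of size at most $B$ change the output by at most $A$. We ask how high this point is, and what the objective looks like around it. For a broad class of isotropic kernels there are only two possibilities as the domain (or the norm bound) grows. Either the stable maximum retains a fixed fraction of the unconstrained maximum, or this fraction vanishes and the stable maximum lies at the centre of a *mesa*: a flat-topped ball whose radius diverges although $B$ is fixed. Matérn kernels are of the first kind. RBF and integrable rational quadratic kernels are of the second, and for these we find the height and radius with exact constants. For the RBF kernel we also find the exact order at which derivative tests begin to report the correct height.

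## 1 Introduction

An experimenter who cannot control the inputs of a process precisely may prefer a lower but repeatable yield to a sharp peak. Shilton et al. [1] formalised this preference as $(A,B)$-stability. They proposed bounds on the first $p$ derivatives as a surrogate for it, and built acquisition functions on that surrogate. Their work concerns how to find the stable maximum. It leaves open how much is given up by insisting on one.

One might expect to lose a fraction of the maximum that depends on $A$ and $B$. For the most common prior this is false. Let $f$ be a unit-variance Gaussian process with RBF kernel, on a cube of volume $V$ in $\mathbb R^n$. Its maximum is about $\sqrt{2\log V}$. We show that its stable maximum is

$$
(1+o(1))\,\sqrt{2\,\Gamma(1+n/2)\log V}\;\left(\frac{2\log\log\log V}{\log\log V}\right)^{n/4}
$$

for every fixed $A$, $B$ and length-scale. The reason is that such a function cannot be high and flat on a small ball without staying high on a much larger one.

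We proceed in three steps. First we solve the problem for functions of bounded kernel norm, where the mesa appears as a universal limit shape. We then transfer the answer to draws from a Gaussian process. Finally we compare it with the derivative surrogate.

### 1.1 Notation

$\mathbb B_r$ is the closed ball of radius $r$ about $0$, with volume $|\mathbb B_r|$ and indicator $\mathbb 1_{\mathbb B_r}$. The Fourier transform is $\hat h(\omega)=\int h(x)e^{-i\omega\cdot x}dx$. We write $\|h\|_{\mathbb D}=\sup_{\mathbb D}|h|$, and $\|h\|_q$ for the $L^q$ norm. The vector of all $q$-th order partial derivatives of $h$ is $\nabla^{\otimes q}h$. The dimension, the kernel and the stability parameters are fixed, and constants $c,C>0$ may depend on them. "With high probability" means with probability tending to one.

## 2 Background

Let $K(x-x')$ be an integrable kernel with $\hat K>0$. Its reproducing kernel Hilbert space $\mathbb H$ has norm

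$$
\|h\|^2=(2\pi)^{-n}\int|\hat h|^2/\hat K .
$$

### 2.1 Gaussian Processes and Small Balls

Let $f\sim\mathcal{GP}(0,K)$ be continuous. Let $\mathbb D$ be a compact subset of $\mathbb R^n$, or of $\mathbb C^n$ if $f$ is entire. For $a>0$ the quantity $Q_{\mathbb D}(a)=-\log\Pr(\|f\|_{\mathbb D}\le a)$ is finite. We use four standard facts.

- **(G1)** For $h\in\mathbb H$, $\Pr(\|f-h\|_{\mathbb D}\le a)\ge \exp(-\|h\|^2/2-Q_{\mathbb D}(a))$ (Cameron–Martin; see [15]).
- **(G2)** For $v>0$, with probability at least $1-e^{-v^2/2}$ some $h\in\mathbb H$ has $\|h\|\le v+\sqrt{2Q_{\mathbb D}(a)}$ and $\|f-h\|_{\mathbb D}\le a$ (Borell's inequality; see [15]).
- **(G3)** Let $Z$ be a continuous centred Gaussian process on a subset of a fixed Euclidean ball, with $\mathrm E|Z(x)-Z(x')|^2\le C|x-x'|^{2\theta}$ and $\mathrm E|Z(x)|^2\le s^2\le1$. Then $\Pr(\sup|Z|>C'v\sqrt s)\le2e^{-v^2/2}$ for $v\ge1$ (Dudley and Borell–TIS; see [17]).
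- **(G4)** $Q_{\mathbb B_\rho}(1)\le C\rho^n$ for $\rho\ge1$, by the Gaussian correlation inequality [18]. If $\int e^{\delta|\omega|}\hat K<\infty$ for some $\delta>0$, then $Q_{\mathbb B_B}(a)\le C(\log 1/a)^{n+1}$ for small $a$ [16, Lemma 4.6].

## 3 Problem Statement

We take both notions of stability from [1].

**Definition 1 (Stability).** A function $h$ is *$(A,B)$-stable* at $x$ if $|h(x+y)-h(x)|\le A$ for all $y\in\mathbb B_B$. It is *$\mu_{1:p}$-stable* at $x$ if $\frac{B^q}{q!}|\nabla^{\otimes q}h(x)|\le\mu$ for $q=1,\dots,p$.

Unqualified, "stable" means $(A,B)$-stable. The objective in [1] is assumed both to have norm at most $G$ and to be a draw from the Gaussian process. Draws have infinite norm, so we treat these as two settings. In the first we study

$$
\Psi(G)=\max\{h(0):\ \|h\|\le G,\ h\text{ stable at }0\}.
$$

Without stability this maximum would be $G$. In the second, $f\sim\mathcal{GP}(0,K)$ on $\mathbb R^n$, $\mathbb X$ is a cube of volume $V$, and we study

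$$
f^*=\max\{f(x):\ x\in\mathbb X,\ f\text{ stable at }x\}.
$$

### 3.1 Assumptions

Throughout we assume:

1. $K(x)=\int e^{-t|x|^2/2}\varrho(dt)$ for a probability measure $\varrho$ on $(0,\infty)$. This is the complete monotonicity assumed in [1].
2. The correlation volume $\Omega=\int K=\int(2\pi/t)^{n/2}\varrho(dt)$ is finite.
3. $\int t^\theta\varrho(dt)<\infty$ for some $\theta\in(0,1]$.

Then $1-K(x)\le C|x|^{2\theta}$, and $\hat K$ is positive, continuous and radially decreasing with $\hat K(0)=\Omega$. In particular

$$
\|h\|_2^2\le\Omega\|h\|^2. \tag{1}
$$

All Matérn kernels qualify. We single out two other families.

- **RBF type:** $L=\sup\operatorname{supp}\varrho$ is finite. This includes $e^{-|x|^2/2\gamma^2}$, with $L=\gamma^{-2}$, and every normalised kernel meeting the assumptions of [1] with $s=\infty$. Draws of $f$ are then entire.
- **Rational type:** $\log\hat K(\omega)\sim-\ell|\omega|$ as $|\omega|\to\infty$, for some $\ell>0$. This includes $(1+|x|^2/\ell^2)^{-\beta}$ with $\beta>n/2$.

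### 3.2 Related Work

Methods for optimisation under input perturbations are developed in [1–4]. To our knowledge the size and shape of the stable maximum have not been studied.

The closest probabilistic work concerns the event that a Gaussian field exceeds a high level on a whole set [5–7]. There the exponential rate is a capacity. It is finite for all our kernels, because a multiple of $K$ exceeds $1$ on $\mathbb B_B$. Stability is a two-sided constraint, and its rate can be infinite.

The closest analytic work asks whether constants belong to the kernel's Hilbert space [8–10]. Dette and Zhigljavsky [9] also obtain one-dimensional rates when finitely many derivatives are prescribed. We need the cost of being nearly constant on a ball, and the shape of the minimiser.

That shape has an analogue for orthogonal polynomials. If $n=1$ and the constraint is that $p$ derivatives vanish, the minimiser has Fourier transform $\hat K$ times a Christoffel–Darboux kernel. The sine-kernel limits of [11, 12] are then the Fourier transform of a mesa. Our constraint is not linear and our dimension is arbitrary, and the proof is variational instead.

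Lemma 8 uses classical two-constants estimates, whose rates are familiar from analytic extrapolation [13, 14]. Lemma 9 is in the spirit of Strassen's functional law [19].

## 4 The Price of Stability – Definition and Quantification

In this section we reduce $\Psi$ to a single function of the relative tolerance, identify the limit shape, and calculate its radius.

### 4.1 Defining the Cost of Flatness

**Definition 2 (Flatness cost).** For $\epsilon\ge0$ let

$$
\mathbb A_\epsilon=\{g\in\mathbb H:\ g(0)=1,\ \|g-1\|_{\mathbb B_B}\le\epsilon\},\qquad J(\epsilon)=\inf_{g\in\mathbb A_\epsilon}\|g\|^2 ,
$$

with $\inf\emptyset=\infty$. For $\epsilon>0$, define $R_\epsilon$ by $|\mathbb B_{R_\epsilon}|=\Omega J(\epsilon)$.

For $\epsilon>0$ the set $\mathbb A_\epsilon$ is closed and convex. It is non-empty, since it contains a sufficiently dilated band-limited function. So there is a unique minimiser $g_\epsilon$, which is radial by uniqueness. The function $\sqrt J$ is convex, hence continuous on $(0,\infty)$. By weak compactness $J(\epsilon)\uparrow J(0)$ as $\epsilon\downarrow0$.

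For Matérn kernels $J(0)<\infty$, because $\mathbb H$ is a Sobolev space and contains smooth cut-off functions.

### 4.2 Connection Between Flatness and Mesas

Our key result describes every kernel with $J(0)=\infty$.

**Theorem 1.** *Suppose $J(0)=\infty$. As $\epsilon\to0$:*

*(a) $g_\epsilon(R_\epsilon\,\cdot)\to\mathbb 1_{\mathbb B_1}$ in $L^2(\mathbb R^n)$.*

*(b) $J(\epsilon/J(\epsilon))\sim J(\epsilon)$. In particular $J(c\epsilon)\sim J(\epsilon)$ for every $c>0$.*

**Proof:** See Appendix A. The constraint survives dilation of $g$, and multiplication of $1-g$ by a slowly varying function. Testing minimality against both operations forces any limit to satisfy $\varphi(y)=\varphi(y)\varphi(y/\lambda)$ for $1\le\lambda\le2$, which characterises indicators of balls. □

**Theorem 2.** *As $G\to\infty$,*

$$
\Psi(G)\sim G/\sqrt{J(1/G)}.
$$

*Suppose further that $J(0)=\infty$, and put $R=R_{1/G}$. Fix $A'>0$. If $h_G$ is $(A',B)$-stable at $0$, with $\|h_G\|\le(1+o(1))G$ and $h_G(0)\ge(1-o(1))\Psi(G)$, then*

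$$
h_G(R\,\cdot)/h_G(0)\to\mathbb 1_{\mathbb B_1}\quad\text{in }L^2(\mathbb R^n).
$$

**Proof:** A function with $h(0)=u>0$ is stable at $0$ exactly when $h/u\in\mathbb A_{A/u}$. Put $\epsilon=A/\Psi(G)$. Then $\epsilon\to0$, and continuity of $J$ gives $G^2=\Psi(G)^2J(\epsilon)$. This proves the first claim if $J(0)<\infty$. Otherwise $1/G=\epsilon/(A\sqrt{J(\epsilon)})$ eventually lies between $\epsilon/J(\epsilon)$ and $\epsilon$, and Theorem 1(b) applies.

For the second claim, let $g=h_G/h_G(0)$ and $\epsilon'=2A'/\Psi(G)$. Eventually $g\in\mathbb A_{\epsilon'}$, and $\|g\|^2\le(1+o(1))J(\epsilon')$ by Theorem 1(b). As $g_{\epsilon'}$ is the projection of $0$ onto $\mathbb A_{\epsilon'}$,

$$
\|g-g_{\epsilon'}\|^2\le\|g\|^2-J(\epsilon')=o(R^n).
$$

Now use (1), Theorem 1(a) and $R_{\epsilon'}\sim R$. □

Note that:

- The tolerance $A$ never affects the leading term.
- If $J(0)<\infty$, the fraction of the maximum that is retained tends to $J(0)^{-1/2}$.
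- If $J(0)=\infty$, the fraction is asymptotic to $(\Omega/|\mathbb B_R|)^{1/2}\to0$. The loss is the square root of the number of correlation volumes in the mesa.

### 4.3 Quantifying the Radius

**Theorem 3.** *For kernels of RBF or rational type, $J(0)=\infty$ and $R_\epsilon\sim r(\epsilon)$, where*

$$
r(\epsilon)=\sqrt{\frac{2\log(1/\epsilon)}{L\log\log(1/\epsilon)}}\quad\text{(RBF type)},\qquad r(\epsilon)=\frac\ell\pi\log\log(1/\epsilon)\quad\text{(rational type)}.
$$

*Moreover $g_\epsilon(R_\epsilon\,\cdot)\to1$ uniformly on compact subsets of the open unit ball.*

**Proof:** See Appendix B. Explicit mesas give the upper bound. For the lower bound, analyticity propagates flatness from $\mathbb B_B$ to almost all of $\mathbb B_r$, and (1) converts volume into norm. □

For these kernels $B$ also disappears from the leading term. Table 1 collects the results.

| Kernel | Mesa radius $R$ | Fraction retained, $\Psi(G)/G$ |
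|---|---|---|
| Matérn | does not diverge | $J(0)^{-1/2}>0$ |
| Rational quadratic, $\beta>n/2$ | $\frac\ell\pi\log\log G$ | $(\Omega/\lvert\mathbb B_1\rvert)^{1/2}\left(\frac\ell\pi\log\log G\right)^{-n/2}$ |
| RBF | $\gamma\sqrt{2\log G/\log\log G}$ | $\Gamma(1+n/2)^{1/2}(\log\log G/\log G)^{n/4}$ |

*Table 1: Leading-order behaviour as $G\to\infty$.*

## 5 Stable Maxima of Gaussian Processes

We now turn to the random setting. In this section $V\to\infty$, $G=\sqrt{2\log V}$ and $R=R_{1/G}$.

### 5.1 Height and Shape

**Theorem 4.** *(a) $f^*/\Psi(G)\to1$ in probability. For kernels of RBF or rational type, with high probability*

$$
|f^*-\Psi(G)|\le C(\log G)^{n+1}/G .
$$

*(b) Suppose $J(0)=\infty$. Fix $\rho>1$ and let $\eta_V\to0$. Then*

$$
\sup_x\int_{\mathbb B_\rho}\left|\frac{f(x+Ry)}{f(x)}-\mathbb 1_{\mathbb B_1}(y)\right|^2dy\to0
$$

*in probability, where $x$ ranges over the stable points of $\mathbb X$ with $f(x)\ge(1-\eta_V)f^*$.*

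**Proof:** See Appendix C. The local patterns that occur in $\mathbb X$ are, up to small errors, the functions of norm at most $G$. □

Together with Table 1, this gives the formula in the introduction. By part (b), any optimiser that returns a near-best stable point has returned the centre of a mesa.

### 5.2 Connection to $\mu_{1:p}$-Stability

Let $f_p^*$ be the maximum of $f$ over the $\mu_{1:p}$-stable points of $\mathbb X$. For kernels of RBF type define

$$
p^*=\frac{2\log G}{\log\log G}\sim\frac{\log\log V}{\log\log\log V}.
$$

By Theorem 3, $p^*\sim LR^2$.

**Theorem 5.** *Let $K$ be of RBF type, and let $p=p(V)\ge1$ satisfy $p/p^*\to\tau\in[0,\infty]$. Then for all fixed $A,B,\mu>0$,*

$$
f_p^*/f^*\to\min(\tau,1)^{-n/4}
$$

*in probability, where the limit is $\infty$ if $\tau=0$.*

**Proof:** See Appendix C. Testing $p\le p^*$ derivatives enforces a mesa of radius only $\sqrt{p/L}$. □

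If $\tau<1$, the best point accepted by the surrogate is higher than every stable point. It is therefore unstable with high probability, however small the fixed threshold $\mu$ is.

The sufficient order $p_{\min}$ in [1, Theorem 3] is expressed through the Lambert function. For the RBF kernel, with the domain fixed and $G\to\infty$, it too is asymptotic to $2\log G/\log\log G$. Theorem 5 shows that this order is needed, constant included. The practical cap $p\le3$ suggested in [1] overstates the stable maximum by an unbounded factor on large domains.

## 6 Conclusions

We have determined the height of the stable maximum in both the bounded-norm and the Gaussian process settings. Whenever the price of stability is unbounded, the stable maximum lies on a mesa whose volume accounts for the whole loss to leading order. The choice of kernel is thus a strong prior statement about how good stable designs can be.

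Our results are asymptotic and the divergences are slow. We make no numerical claims for particular finite domains. Non-integrable kernels are not covered, and we do not know whether the radius is asymptotically independent of $B$ for every kernel with $J(0)=\infty$.

## Appendix A: Proof of Theorem 1

Write $R=R_\epsilon$, which tends to infinity, and $\varphi(y)=g_\epsilon(Ry)$. Define

$$
w(\xi)=\frac{\Omega}{\hat K(\xi/R)},\qquad\langle\psi_1,\psi_2\rangle_R=(2\pi)^{-n}\int\hat\psi_1\overline{\hat\psi_2}\,w .
$$

The weight $w\ge1$ is radially increasing and tends to $1$ locally uniformly. Since $\|g(R\,\cdot)\|_R^2=\Omega R^{-n}\|g\|^2$, we have $\|\varphi\|_2^2\le\|\varphi\|_R^2=|\mathbb B_1|$.

Call $\psi$ *admissible* if $\psi(\cdot/R)\in\mathbb A_\epsilon$. Minimality of $g_\epsilon$ gives

$$
\langle\varphi,\psi\rangle_R\ge|\mathbb B_1|\quad\text{for all admissible }\psi. \tag{2}
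$$

Fix a smooth probability density $\sigma$ supported in $[\lambda_0,2]$, where $\lambda_0>1$. Put

$$
T\varphi(y)=\int\varphi(y/\lambda)\sigma(\lambda)\,d\lambda,\qquad\psi_\chi=\chi+(1-\chi)T\varphi .
$$

Let $\mathbb T$ be the set of real functions $\chi$ with $\hat\chi\in C_c^\infty$. Fix $\chi_0\in\mathbb T$ with $\chi_0(0)=1$ and $\hat\chi_0$ supported in $\mathbb B_1$.

### A.1 Preliminary Results

**Lemma 6.** *Fix $W\ge1$ and put $W'=W\lambda_0/(\lambda_0-1)$. Let $\chi$ be real, with $\hat\chi\in L^2$ supported in $\mathbb B_W$. The following hold for all large $R$, with constants independent of $R$.*

*(i) $\|(1-\chi)T\varphi\|_R\le C(1+\|\hat\chi\|_1)$. If $0\le\chi\le2$ on $\mathbb B_{B/R}$, then $\psi_\chi$ is admissible.*

*(ii) $|\hat\varphi|\le C$ almost everywhere on $\mathbb B_W$.*

*(iii) If $\chi(0)=1$, then $\int_{|\xi|>M}|\hat\psi_\chi|^2w\le C\|\hat\chi\|_1^2/M^2$ for all $M\ge2W'$.*

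**Proof:** (i) Let $|\zeta|\le W$ and $\lambda\in[\lambda_0,2]$. Then $|\xi/\lambda+\zeta|\le\max(|\xi|,W')$. Once $w\le2$ on $\mathbb B_{W'}$, it follows that $w(\xi/\lambda+\zeta)\le2w(\xi)$ for all $\xi$. Hence

$$
\|e^{i\zeta\cdot y}\varphi(y/\lambda)\|_R^2=\frac{\lambda^n}{(2\pi)^{n}}\int|\hat\varphi(\xi)|^2w(\xi/\lambda+\zeta)\,d\xi\le2^{n+1}|\mathbb B_1| .
$$

Minkowski's inequality gives the norm bound. Admissibility follows from $1-\psi_\chi=(1-\chi)(1-T\varphi)$, because $T\varphi(0)=1$ and $|1-T\varphi|\le\epsilon$ on $\mathbb B_{B/R}$.

(ii) Let $\hat\chi_1\in L^2$ be real, even and supported in $\mathbb B_W$, with $\|\hat\chi_1\|_1\le1$. Then $|\chi_1|<1/2$. So for large $R$, independently of $\chi_1$, both choices $\chi=\chi_0\pm\chi_1$ give admissible $\psi_\chi$. By (2) and (i), $|\langle\varphi,\chi_1\rangle_R|\le C$. As $\hat\varphi$ is real and even, duality gives $|\hat\varphi|w\le C$ on $\mathbb B_W$.

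(iii) Write $\hat\varphi(\xi)=a(|\xi|)$ and $\sigma_1(\lambda)=\lambda^{n+1}\sigma(\lambda)$. Then

$$
\widehat{T\varphi}(\xi)=\int_0^\infty a(s)\,\sigma_1(s/|\xi|)\,\frac{ds}s. \tag{3}
$$

Differentiating under the integral,

$$
|\nabla\widehat{T\varphi}(\xi)|\le\frac C{|\xi|}\int_{\lambda_0}^2|\hat\varphi(\lambda\xi)|\,d\lambda .
$$

Let $|\xi|>M$. Since $(2\pi)^{-n}\int\hat\chi=1$,

$$
\hat\psi_\chi(\xi)=(2\pi)^{-n}\int\hat\chi(\zeta)\big[\widehat{T\varphi}(\xi)-\widehat{T\varphi}(\xi-\zeta)\big]d\zeta .
$$

For $s\in[0,1]$, $|\zeta|\le W$ and $\lambda\ge\lambda_0$, we have $|\xi-s\zeta|\ge M/2$ and $\lambda|\xi-s\zeta|\ge|\xi|$. By the mean value formula and the monotonicity of $w$,

$$
(|\hat\psi_\chi|\sqrt w)(\xi)\le\frac CM\int|\hat\chi(\zeta)|\int_0^1\!\!\int_{\lambda_0}^2(|\hat\varphi|\sqrt w)\big(\lambda(\xi-s\zeta)\big)\,d\lambda\,ds\,d\zeta .
$$

Minkowski's inequality completes the proof. □

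### A.2 Main Proof

**Part (a).** Pass to a subsequence along which $\varphi\to\varphi_\infty$ weakly in $L^2$. The limit is radial and $\|\varphi_\infty\|_2^2\le|\mathbb B_1|$.

For $\xi\ne0$, (3) is an $L^2$-bounded functional of the radial function $\varphi$. So $\widehat{T\varphi}\to\widehat{T\varphi_\infty}$ pointwise off the origin, and boundedly on bounded sets by Lemma 6(ii).

Let $\chi\in\mathbb T$ with $\chi(0)=1$, and put $\psi_\infty=\chi+(1-\chi)T\varphi_\infty$. By dominated convergence, $\hat\psi_\chi\to\hat\psi_\infty$ in $L^2(\mathbb B_M)$ for every $M$. Lemma 6(iii) controls the tails, so

$$
\langle\varphi,\psi_\chi\rangle_R\to\int\varphi_\infty\psi_\infty,\qquad\|\psi_\chi\|_R\to\|\psi_\infty\|_2 . \tag{4}
$$

Put $F=\varphi_\infty(1-T\varphi_\infty)$, which lies in $L^1+L^2$. For large $R$ the function $\psi_\chi$ is admissible, so (2) and (4) give

$$
\int\varphi_\infty T\varphi_\infty+\int F\chi\ge|\mathbb B_1|. \tag{5}
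$$

Given any $\chi_1\in\mathbb T$, apply (5) to $\chi=\chi_1+(1-\chi_1(0))\chi_0(k\,\cdot)$. As $k\to\infty$ we have $\int F\chi_0(k\,\cdot)\to0$. So (5) holds on the whole linear space $\mathbb T$. This forces $\int F\chi=0$ on $\mathbb T$, and hence $F=0$. Thus

$$
\varphi_\infty=\varphi_\infty\,T\varphi_\infty,\qquad\int\varphi_\infty T\varphi_\infty\ge|\mathbb B_1| .
$$

These relations hold for every choice of $\sigma$. Letting $\sigma$ concentrate at $\lambda\in[1,2]$ gives $\varphi_\infty(y)=\varphi_\infty(y)\varphi_\infty(y/\lambda)$ almost everywhere.

The case $\lambda=1$ shows that $\varphi_\infty$ is the indicator of a set $\mathbb M$ with $|\mathbb M|\ge|\mathbb B_1|$. The other cases show that its radial profile is non-increasing, so $\mathbb M$ is a centred ball up to a null set. Also $|\mathbb M|=\|\varphi_\infty\|_2^2\le|\mathbb B_1|$, so $\mathbb M=\mathbb B_1$.

Since $\|\varphi\|_2\le\|\varphi_\infty\|_2$, the convergence is strong. Every subsequence has a further subsequence with this limit, which proves (a).

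**Part (b).** Take $\chi=1-(1-\chi_0(k\,\cdot))^{n+1}$, which lies in $\mathbb T$. On $\mathbb B_{B/R}$, for large $R$,

$$
|1-\psi_\chi|\le C_kR^{-n-1}\epsilon\le\epsilon/J(\epsilon).
$$

So $\psi_\chi(\cdot/R)\in\mathbb A_{\epsilon/J(\epsilon)}$. By (4) and part (a),

$$
\limsup\sqrt{\frac{J(\epsilon/J(\epsilon))}{J(\epsilon)}}\le\frac{\|T\mathbb 1_{\mathbb B_1}\|_2+\|\chi\|_2}{|\mathbb B_1|^{1/2}} .
$$

Let $k\to\infty$ and let $\sigma$ concentrate at $1$. The right side tends to $1$. Monotonicity of $J$ gives the reverse inequality, and also the statement about $J(c\epsilon)$. □

## Appendix B: Proof of Theorem 3

### B.1 Preliminary Results

Write $r=r(\epsilon)$.

**Lemma 7.** *For kernels of either type, $J(\epsilon)\le(1+o(1))|\mathbb B_r|/\Omega$.*

**Proof:** Suppose $\Theta\ge0$, and $\Theta\hat K$ is bounded away from zero outside each neighbourhood of the origin. Continuity of $\hat K$ gives $1/\hat K\le(1+\eta)/\Omega+C_\eta\Theta$ for every $\eta>0$. So, as $\rho\to\infty$,

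$$
\|g\|_2^2\le(1+o(1))|\mathbb B_\rho|\ \text{ and }\ \int|\hat g|^2\Theta=o(\rho^n)\quad\Longrightarrow\quad\|g\|^2\le(1+o(1))\frac{|\mathbb B_\rho|}\Omega. \tag{6}
$$

*RBF type.* Fix $0<t<L$. Let $K_t(x)=e^{-t|x|^2/2}$, with correlation volume $\Omega_t$ and Hilbert norm $\|\cdot\|_{K_t}$. Since $\varrho([t,L])>0$, we have $\hat K\ge c\hat K_t$. So we may take $\Theta=1/\hat K_t-1/\Omega_t$. Define

$$
P_m(x)=e^{-s}\sum_{j=0}^m\frac{s^j}{j!},\qquad s=\frac{t|x|^2}2,\qquad\rho=\sqrt{2m/t}.
$$

The functions $K_t(x)(\sqrt t\,x)^\alpha/\sqrt{\alpha!}$, over multi-indices $\alpha$, are an orthonormal basis of the space of $K_t$ [8]. Expand $P_m$ in this basis and use $\sum_j\binom{2j}j4^{-j}z^j=(1-z)^{-1/2}$. This identifies $\|P_m\|_{K_t}^2$ as the coefficient of $z^m$ in $(1-z)^{-n/2-1}$. Hence

$$
\|P_m\|_{K_t}^2=\binom{m+n/2}{m}\sim\frac{m^{n/2}}{\Gamma(1+n/2)}=\frac{|\mathbb B_\rho|}{\Omega_t}.
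$$

Now $P_m(x)$ is the probability that a Poisson variable of mean $s$ is at most $m$. By Chebyshev's inequality it tends to $1$ uniformly on $\mathbb B_{(1-\eta)\rho}$. Combining this with (1) for $K_t$ gives $\|P_m\|_2^2\sim|\mathbb B_\rho|$. Therefore

$$
(2\pi)^{-n}\int|\hat P_m|^2\Theta=\|P_m\|_{K_t}^2-\|P_m\|_2^2/\Omega_t=o(\rho^n),
$$

and (6) yields

$$
\|P_m\|^2\le(1+o(1))\,|\mathbb B_{\sqrt{2m/t}}|/\Omega. \tag{7}
$$

Also $P_m(0)=1$, and $|1-P_m|\le C^m/m!$ on any fixed compact subset of $\mathbb C^n$. So $P_m\in\mathbb A_\epsilon$ for small $\epsilon$ when $m=\lceil(1+\eta)\log(1/\epsilon)/\log\log(1/\epsilon)\rceil$. Let $\eta\downarrow0$ and $t\uparrow L$.

*Rational type.* Fix $b>\ell/2$ and $0<a<\pi/(2b)$. Put

$$
g(x)=1-\exp\big(-\Lambda/\cosh(a|x|)\big),\qquad\Lambda=\cosh(aB)\log(4/\epsilon),\qquad\rho=a^{-1}\log\Lambda .
$$

Then $0\le1-g\le\epsilon/4$ on $\mathbb B_B$, so $g/g(0)$ satisfies the constraints defining $\mathbb A_\epsilon$.

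For $z=x+iy$ with $|y|\le b$, let $\zeta=\sqrt{z\cdot z}$ with $\operatorname{Re}\zeta\ge0$. Then $|\operatorname{Im}\zeta|\le b$ and $|x|-b\le\operatorname{Re}\zeta\le|x|$. Hence the entire function $\cosh(a\zeta)$ of $z$ has real part at least $ce^{a|x|}$ and modulus at most $e^{a|x|}$.

It follows that $g$ is holomorphic on this tube, with $|g(z)|\le C\Lambda e^{-a|x|}$ and $|1-g(z)|\le\exp(-c\Lambda e^{-a|x|})$. Together these give

$$
|g(x+iy)-\mathbb 1_{\mathbb B_\rho}(x)|\le Ce^{-a\,||x|-\rho|}.
$$

So $\|g\|_2^2\sim|\mathbb B_\rho|$ and $\|g(\cdot+iy)-g\|_2^2=O(\rho^{n-1})$.

The Fourier transform of $g(\cdot+iy)$ is $e^{-y\cdot\omega}\hat g$. Let $\Theta(\omega)$ be the average of $(e^{-y\cdot\omega}-1)^2$ over $|y|=b$. Then $\int|\hat g|^2\Theta=O(\rho^{n-1})$. Moreover $\Theta$ is continuous, positive off the origin, and $\log\Theta\sim2b|\omega|$ with $2b>\ell$. So (6) applies. Finally let $b\downarrow\ell/2$ and $a\uparrow\pi/\ell$. □

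**Lemma 8.** *For kernels of either type and any $\eta\in(0,1)$, $g_\epsilon\to1$ uniformly on $\mathbb B_{(1-\eta)r}$.*

**Proof:** Write $g=g_\epsilon$ and let $e$ be a unit vector. By Lemma 7, $\|g\|\le Cr^{n/2}$. By Fourier inversion and Cauchy–Schwarz, $g$ extends holomorphically with

$$
|g(x+iy)|^2\le\|g\|^2(2\pi)^{-n}\int\hat K(\omega)e^{-2y\cdot\omega}d\omega. \tag{8}
$$

*RBF type.* Rescale space so that $L=1$. Then (8) gives $|g(x+iy)|\le\|g\|e^{|y|^2}$. The entire function $F(z)=e^{z^2/2}(g(ze)-1)$ therefore satisfies $|F(z)|\le Me^{|z|^2/2}$, where $M=1+\|g\|$. Also $|F|\le e^{B^2/2}\epsilon$ on $[-B,B]$.

Let
$$U(z)=\operatorname{arccosh}\frac{|z-B|+|z+B|}{2B}$$
be the Green function of the complement of $[-B,B]$. It vanishes on that segment, and $U(z)\ge U(r)$ when $|z|=r$. Put $k=\log(1/\epsilon)/U(r)$, so that $k\sim r^2$. The maximum principle on the slit disc of radius $r$ gives

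$$
\log|F|-kU\le\log M+r^2/2-kU(r).
$$

Take $x=sr\in[B,(1-\eta)r]$. Since $U'(x)\ge1/x$ for real $x>B$,

$$
\log|g(xe)-1|\le\log M+\tfrac12r^2(1-s^2)-k\log(1/s).
$$

On $(0,1-\eta]$ we have $\frac12(1-s^2)\le(1-c_\eta)\log(1/s)$ for some $c_\eta>0$. So the right side is at most $\log M-cr^2$, which tends to $-\infty$.

*Rational type.* Choose $b'<b<\ell/2$ with $(1-\eta)\ell/(2b')\le1-\eta/2$. By (8), the function $F(z)=(g(ze)-1)/M$ is bounded by $1$ on the strip $|\operatorname{Im}z|<b$, where $M=1+C\|g\|$. It is bounded by $\epsilon$ on $[-B,B]$. The two-constants theorem gives $|F|\le\epsilon^c$ on the segment $[-ib',ib']$.

On the half-strip $x>0$, $|y|<b'$, consider

$$
\log|F(x+iy)|+c\log(1/\epsilon)\,e^{-\pi x/2b'}\cos(\pi y/2b').
$$

This is subharmonic, bounded above, and non-positive on the boundary. By Phragmén–Lindelöf it is non-positive throughout. For $0\le x\le(1-\eta)r$ we obtain

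$$
|g(xe)-1|\le M\exp\big(-c(\log1/\epsilon)^{\eta/2}\big)\to0. \qquad\square
$$

### B.2 Main Proof

By (1) and Lemma 8,

$$
\Omega J(\epsilon)\ge\|g_\epsilon\|_2^2\ge(1-o(1))|\mathbb B_{(1-\eta)r}|
$$

for every $\eta$. With Lemma 7 this gives $R_\epsilon\sim r$, and hence $J(0)=\infty$. The uniform convergence is then Lemma 8. □

## Appendix C: Proof of Theorems 4 and 5

Recall that $G=\sqrt{2\log V}$. Scaling a stable function by a factor below $1$ preserves stability. Hence $\Psi(G)/G$ is non-increasing, and it is at most $1$.

### C.1 Preliminary Results

**Lemma 9.** *Let $\mathbb D$ be a fixed compact subset of $\mathbb R^n$, or of $\mathbb C^n$ if $K$ is of RBF type.*

*(i) There is a constant $C_0$ with the following property. If $a\in[G^{-2},1]$ and $h\in\mathbb H$ are deterministic and*

$$
\|h\|^2\le G^2-2Q_{\mathbb D}(a)-C_0\log G,
$$

*then with high probability some $x\in\mathbb X$ has $\|f(x+\cdot)-h\|_{\mathbb D}\le3a$.*

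*(ii) With high probability, for every $x\in\mathbb X$ there is $h\in\mathbb H$ with $\|h\|\le G+C\sqrt G$ and $\|f(x+\cdot)-h\|_{\mathbb D}\le1$. This also holds for $\mathbb D=\mathbb B_{G^{1/n}}$.*

**Proof:** (i) Represent

$$
f(x)=\int q_t(x-y)\,\mathcal W(dy,dt),\qquad q_t(x)=(2t/\pi)^{n/4}e^{-t\,x\cdot x},
$$

where $\mathcal W$ is white noise with intensity $dy\,\varrho(dt)$. Choose $N=\lceil V/d^n\rceil$ points $x_j\in\mathbb X$ at mutual distance at least $d$. Write $f(x_j+\cdot)=f_j+e_j$, where $f_j$ uses only the noise with $|y-x_j|<d/2$. The $f_j$ are independent.

The function $q_t^2$ is the density of $\mathcal N(0,I/4t)$, and $|q_t(x+iy)|=e^{t|y|^2}q_t(x)$. So for large $d$, Markov's inequality and Assumption 2 give

$$
\mathrm E|e_j(z)|^2\le C\int(td^2)^{-n/2}\varrho(dt)\le Cd^{-n}\qquad(z\in\mathbb D).
$$

The increments of $e_j$ have variance at most those of $f$. Take $d=G^{C_1}$ with $C_1$ large. Then (G3) with $v=2G$ gives $\Pr(\|e_j\|_{\mathbb D}>a)\le2V^{-4}$. By (G1),

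$$
\Pr(\|f_j-h\|_{\mathbb D}\le2a)\ge G^{C_0/2}/V-2V^{-4}.
$$

With $C_0=2nC_1+2$, the probability that the conclusion fails is at most $e^{1-G}+2V^{-3}$.

(ii) Apply (G2), with $a=1$ and $v=G+1$, to $\mathbb D+[0,1]^n$ and to each of the $O(V)$ integer translates needed to cover $\mathbb X$. The failure probability is $O(Ve^{-(G+1)^2/2})=O(e^{-G})$. In all cases $Q_{\mathbb D+[0,1]^n}(1)\le CG$, by (G4) or because $\mathbb D$ is fixed. Translation preserves the norm of $\mathbb H$. □

### C.2 Main Proofs

**Theorem 4(a), lower bound.** Let $h_G$ attain $\Psi(G)$, and let $a\in[G^{-2},1]$ with $a<A/6$. Put

$$
G_0^2=G^2-2Q_{\mathbb B_B}(a)-C_0\log G,\qquad h=(1-6a/A)(G_0/G)\,h_G .
$$

Then $h$ is $(A-6a,B)$-stable at $0$. So Lemma 9(i) produces a stable point of $f$, and with high probability

$$
f^*\ge(1-6a/A)(G_0/G)\Psi(G)-3a .
$$

Taking $a$ fixed and arbitrarily small gives $f^*\ge(1-o(1))\Psi(G)$. For the two special types take $a=G^{-2}$. Then (G4) gives $f^*\ge\Psi(G)-C(\log G)^{n+1}/G$.

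**Theorem 4(a), upper bound.** Let $G_1^2=G^2+C_2\log G$, with $C_2$ to be chosen. Put $a=G_1^{-2}$ and $u=(1+2a/A)\Psi(G_1)+a$. In $C(\mathbb B_B)$ consider the convex sets

$$
\mathbb K=\{g:\ g(0)\ge u,\ \|g-g(0)\|_{\mathbb B_B}\le A\},\qquad\mathbb O=\{h+e:\ \|h\|\le G_1,\ \|e\|_{\mathbb B_B}<a\}.
$$

They are disjoint. Otherwise some $h$ of norm at most $G_1$ would be $(A+2a,B)$-stable with $h(0)>u-a$, and $h/(1+2a/A)$ would contradict the definition of $\Psi(G_1)$.

As $\mathbb O$ is open, the Hahn–Banach theorem gives a non-zero signed measure $\nu$ on $\mathbb B_B$, of total variation $|\nu|$, such that

$$
\int g\,d\nu\ge G_1\|K*\nu\|+a|\nu|\qquad(g\in\mathbb K).
$$

Since $\hat K>0$, we may normalise so that $\|K*\nu\|=1$. Then $Y(x)=\int f(x+y)\,\nu(dy)$ is standard normal. Every stable point with $f(x)\ge u$ has $Y(x)\ge v$, where $v=G_1+a|\nu|$. Note that $|\nu|\le v/a\le v^3$.

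Cover $\mathbb X$ by $O(V\delta^{-n})$ cells of diameter $\delta=v^{-C_3}$. Apply (G3) to the increments $f(x)-f(x')$ with $|x-x'|\le\delta$. It shows that $Y$ varies over a given cell by at most $Cv^4\delta^{\theta/2}$, except with probability $2e^{-v^2/2}$. For $C_3$ large this variation is at most $1/v$. Also $\Pr(Y(x)\ge v-1/v)\le e^{1-v^2/2}$. Therefore, for large $G$,

$$
\Pr(f^*\ge u)\le CVv^{nC_3}e^{-v^2/2}\le CVG_1^{nC_3}e^{-G_1^2/2}.
$$

This tends to $0$ if $C_2>2nC_3$. Finally $\Psi(G_1)\le\Psi(G)+G_1-G$, so $u\le\Psi(G)+C(\log G)/G$. □

**Theorem 4(b).** By Theorem 1(b), $J(1/G)=G^{o(1)}$. So $\mathbb B_{\rho R}\subset\mathbb B_{G^{1/n}}$ for large $G$. Apply Lemma 9(ii) on the larger ball. For each $x$ in the supremum, the resulting $h$ is $(A+2,B)$-stable at $0$ and has $\|h\|\le(1+o(1))G$. By part (a), $h(0)\ge(1-o(1))\Psi(G)$.

Theorem 2 holds for every such family, and hence uniformly over them. Replacing $h/h(0)$ by $f(x+\cdot)/f(x)$ changes the rescaled function by $o(1)$ in $L^2(\mathbb B_\rho)$, because $\Psi(G)\to\infty$. □

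**Theorem 5.** Let $\mathbb D=\{z\in\mathbb C^n:|z_i|\le B\text{ for all }i\}$ and $\tau_1=\min(\tau,1)$. If $g$ is entire with Taylor coefficients $c_\alpha$, Parseval's identity on the torus gives

$$
\Big(\frac{B^q}{q!}|\nabla^{\otimes q}g(0)|\Big)^2=B^{2q}\sum_{|\alpha|=q}\frac{\alpha!}{q!}|c_\alpha|^2\le\|g\|_{\mathbb D}^2. \tag{9}
$$

By Theorem 4(a) it suffices to compare $f_p^*$ with $\Psi(G)$.

*Lower bound.* Fix $\tau'>\tau_1$, $0<t<L$ and $\eta\in(0,1)$. Put $m=\lceil\tau'p^*/2\rceil$ and $h=(1-\eta)G\,P_m/\|P_m\|$, with $P_m$ as in Lemma 7.

If $\tau<1$, then eventually $p\le2m$, and the derivatives of $h$ of orders $1,\dots,p$ vanish at $0$. If $\tau\ge1$, then $m\log m\sim\tau'\log G$ with $\tau'>1$, so $\|h-h(0)\|_{\mathbb D}\le GC^m/m!\to0$.

In both cases, (9) and Lemma 9(i) with $a=\min(1,\mu/4)$ produce a $\mu_{1:p}$-stable point of value at least $h(0)-3$. By (7), together with $2m/t\sim\tau'(L/t)R^2$ and Theorem 2,

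$$
h(0)\ge(1-\eta-o(1))\,(\tau'L/t)^{-n/4}\,\Psi(G).
$$

Let $\eta\downarrow0$, $t\uparrow L$ and $\tau'\downarrow\tau_1$.

*Upper bound.* We may assume $\tau>0$. Let $x\in\mathbb X$ be $\mu_{1:p}$-stable with $f(x)\ge\Psi(G)$, and take $h$ from Lemma 9(ii). By (9), $h$ is $(\mu+1)_{1:p}$-stable at $0$.

For a unit vector $e$, Cauchy–Schwarz gives

$$
|\partial_e^qh|^2\le\|h\|^2\int t^q(2q-1)!!\,\varrho(dt)\le\|h\|^2(2L)^qq!.
$$

Expand $h$ to order $p'=\min(p,\lfloor p^*\rfloor)$, and note that $\frac12p'\log p'\sim\tau_1\log G$. On $\mathbb B_{B/2}$,

$$
|h-h(0)|\le(\mu+1)\sum_{q\ge1}2^{-q}+\frac{G\,C^{p'+1}}{\sqrt{(p'+1)!}}\le G^{1-\tau_1+o(1)}.
$$

Since $h(0)\ge\Psi(G)-1=G^{1-o(1)}$, the function $h/h(0)$ is within $G^{-\tau_1+o(1)}$ of $1$ on $\mathbb B_{B/2}$. Theorem 3, applied with $B/2$ in place of $B$, gives

$$
\|h\|^2/h(0)^2\ge(1-o(1))\,\tau_1^{n/2}J(1/G).
$$

Hence $f(x)\le h(0)+1\le(1+o(1))\,\tau_1^{-n/4}\Psi(G)$, uniformly in $x$. □

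## References

1. A. Shilton, S. Gupta, S. Rana, S. Venkatesh, M. Abdolshah, D. Nguyen. Stable Bayesian optimisation via direct stability quantification. arXiv:1902.07846, 2019.
2. J. Nogueira, R. Martinez-Cantin, A. Bernardino, L. Jamone. Unscented Bayesian optimization for safe robot grasping. *IROS*, 2016.
3. T. D. Nguyen, S. Gupta, S. Rana, S. Venkatesh. Stable Bayesian optimization. *Int. J. Data Sci. Anal.* 6, 2018.
4. I. Bogunovic, J. Scarlett, S. Jegelka, V. Cevher. Adversarially robust optimization with Gaussian processes. *NeurIPS*, 2018.
5. R. J. Adler, E. Moldavskaya, G. Samorodnitsky. On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.* 42, 2014.
6. A. Chakrabarty, G. Samorodnitsky. Asymptotic behaviour of high Gaussian minima. *Stochastic Process. Appl.* 128, 2018.
7. K. Dębicki, E. Hashorva, S. Novikov. Tail behaviour of infimum of Gaussian processes. arXiv:2611.11285, 2026.
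8. I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.
9. H. Dette, A. Zhigljavsky. Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968, 2021.
10. T. Karvonen. Bumps and polynomials in RKHSs of translation-invariant kernels. arXiv:2102.10628, 2021.
11. D. S. Lubinsky. A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.* 170, 2009.
12. B. Eichinger, M. Lukić, B. Simanek. An approach to universality using Weyl m-functions. arXiv:2108.01629, 2021.
13. L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 2020.
14. D. Batenkov, L. Demanet, H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems* 35, 2019.
15. A. W. van der Vaart, J. H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. arXiv:0805.3252, 2008.
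16. A. W. van der Vaart, J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37, 2009.
17. R. J. Adler, J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
18. T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.
19. V. Strassen. An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* 3, 1964.
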